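# On the Consistency of Kernel Selection in Gaussian Process Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Additive kernels for Gaussian processes (GPs) are often chosen by penalized marginal likelihood, and the chosen components are then interpreted. We determine what this procedure recovers from one realization on a bounded domain. The candidates are sums of Matérn and radial basis function (RBF) kernels with unknown weights, ranges and smoothness, and with no bound on the number of components. We first prove that, in every dimension and for every sequence of sites, $M$ components can overfit the log-likelihood by at most a constant times $(M+1)\log\log n$. We then show that a penalty slightly larger than $\log\log n$ almost surely selects the size of the smallest mixture equivalent to the truth. Every limit point of the fitted components is such a mixture. The Bayesian information criterion (BIC) does not share this property. For sums of RBF kernels it is consistent in dimensions three and higher, but in dimensions one and two it keeps at most one component, although all of them are identifiable. For Matérn mixtures it is consistent outside a critical case, in which it fails on small domains.

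## 1 Introduction

A GP model is specified mainly by its kernel, and a common way to build a kernel is to add simple ones (Rasmussen and Williams, 2006). Each summand is then read as a source of variation, such as a slow trend or a rough local effect. Structure discovery methods automate this step by searching over kernels and ranking them by BIC (Duvenaud et al., 2013; Lloyd et al., 2014).

Chen, Mu, Li and Li (2023) showed that this reading can fail. On a bounded domain of dimension at most three, a Matérn mixture whose smoothness values differ by at least one is equivalent to its roughest component. They asked about other kernel families, about dimension four, and about consistent estimation.

Much is now known when the form of the kernel is given. Pillai (2026) treated a single Matérn kernel in dimension four. Castruccio (2026a) characterized equivalence for spectral densities with power-law expansions, which include Matérn mixtures in every dimension. Qaqish and Li (2025) studied identifiability for holomorphic kernels, and Qaqish, Banerjee and Li (2026) developed likelihood theory for a single RBF kernel. Castruccio (2026b) proved efficiency of maximum likelihood in fixed models whose normalized information has a nonsingular limit.

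These results do not say whether a kernel search finds the identifiable components, or whether it adds spurious ones. A search compares infinitely many models, and the oversized ones are singular: weights vanish, components collide, and different parameters give equivalent laws.

The closest results on selection concern other settings. Hannan and Quinn (1979) found the $\log\log n$ penalty for autoregressions. Gassiat and van Handel (2013) established it for location mixtures of unbounded order with independent observations. Chang, Huang and Ing (2014) studied the selection of regressors in geostatistics. In our problem the observations are strongly dependent, and the evidence for an identifiable component may grow more slowly than $\log n$. To our knowledge, no consistency theorem has been available for it. Our findings are as follows.

- The overfitted log-likelihood obeys an iterated logarithm bound, simultaneously for all mixture sizes and for arbitrary sites.
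- A single penalty, for example $(\log\log n)^2$ per component, recovers the smallest equivalent mixture for every true mixture and in every dimension.
- The order $\log\log n$ cannot be lowered, and the order $\log n$ of BIC can be too large. For RBF mixtures with several components, the penalty $(\log n)^s$, $s>0$, is consistent in dimension $p$ exactly when $s<p/2$.

All proofs are in the Appendix.

## 2 Gaussian process, mixture kernels and kernel selection

**Definition 1.** The Matérn and RBF correlations on $\mathbb R^p$ are
$$k_{\nu,\alpha}(x)=\frac1{\Gamma(\nu)}\int_0^\infty g^{\nu-1}e^{-g-\alpha^2|x|^2/(4g)}\,dg,\qquad k_\alpha(x)=e^{-\alpha|x|^2}.\tag{1}$$
A *dictionary* $\Theta$ consists of a compact set of Matérn parameters in $(0,\infty)^2$ and a compact set of RBF parameters in $(0,\infty)$. One of the two may be empty. A *mixture of size* $M\ge0$ is $F=\sum_{l=1}^Mw_lk_{\theta_l}$ with $w_l>0$ and $\theta_l\in\Theta$.

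The integral in (1) equals the usual Bessel form of the Matérn kernel. With the convention $k(x)=\int e^{i\omega\cdot x}\rho(\omega)\,d\omega$, the spectral densities are
$$\rho_{\nu,\alpha}(\omega)=\frac{\Gamma(\nu+p/2)\,\alpha^{2\nu}}{\Gamma(\nu)\pi^{p/2}(\alpha^2+|\omega|^2)^{\nu+p/2}},\qquad \rho_\alpha(\omega)=\frac{e^{-|\omega|^2/(4\alpha)}}{(4\pi\alpha)^{p/2}}.$$
We write $\rho_F$ for the spectral density of $F$. We fix $[\nu_-,\nu_+]\subset(0,\infty)$ containing all smoothness values of the dictionary.

The data are $Y_i=f(x_i)+\epsilon_i$. Here $f$ is a centered GP whose kernel $F_0$ is a mixture, and the $\epsilon_i$ are independent $N(0,\tau_0^2)$ errors with $\tau_0>0$. The sites $x_1,x_2,\dots$ lie in a ball $\Omega$. They are deterministic, or independent of the process and the errors. Except in Theorem 1, we assume:

**(D)** There are a cube $Q\subset\Omega$ and $a>0$ such that, for all large $n$, every point of $Q$ is within $n^{-a}$ of one of $x_1,\dots,x_n$.

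Independent sites whose density is bounded below on some cube satisfy (D) almost surely.

**Definition 2.** Two mixtures are *equivalent* if their GP laws on $\Omega$ are mutually absolutely continuous. The *identifiable order* $M^*$ is the smallest size of a mixture equivalent to $F_0$.

Equivalent laws have the same almost sure events. So $M^*$ is the number of components whose presence the data can establish.

A candidate model is a pair $K=(F,\tau^2)$. Its covariance matrix is $\Sigma_n(K)=(F(x_i-x_j))_{i,j\le n}+\tau^2I$, and $\ell_n(K)$ is its log marginal likelihood. Put $K_0=(F_0,\tau_0^2)$.

**Definition 3.** Fix $A\ge1$. Let $\mathcal K_{n,M}$ be the set of candidates of size at most $M$ with $\tau^2\ge n^{-A}$ and $F(0)+\tau^2\le(\log n)^A$. For a penalty $\lambda_n>0$, the *selected order* is any
$$\widehat M_n\in\operatorname*{argmax}_{M\ge0}\Big\{\max_{K\in\mathcal K_{n,M}}\ell_n(K)-\lambda_nM\Big\}.$$
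We denote a corresponding maximizer by $\widehat K_n$, and its components by $(\widehat w_l,\widehat\theta_l)$.

Every fixed candidate with positive noise variance satisfies both constraints for large $n$. BIC is $\lambda_n=\log n$ when each component has a free weight and range. It is $\lambda_n=\frac32\log n$ when each also has a free smoothness.

We compare covariance matrices by the Bhattacharyya distance of the centered normal laws,
$$B(\Sigma,\Sigma')=-\log\int\sqrt{p_\Sigma\,p_{\Sigma'}}=\tfrac12\log\det\tfrac{\Sigma+\Sigma'}2-\tfrac14\log\det(\Sigma\Sigma'),$$
and we write $B_n(K)=B(\Sigma_n(K),\Sigma_n(K_0))$.

## 3 Overfitting: an iterated logarithm bound

**Theorem 1.** *There is $C_0=C_0(p,\Theta,A)$ with the following property. For every sequence of sites in $\Omega$, almost surely, for all large $n$,*
$$\ell_n(K)-\ell_n(K_0)\le C_0(M+1)\log\log n-\tfrac14B_{\lfloor n/2\rfloor}(K)\qquad\text{for all }M\ge0,\ K\in\mathcal K_{n,M}.$$
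*This remains true if $K_0$ is replaced by the law of any centered Gaussian sequence with nonsingular covariance matrices.*

A union bound over a fine parameter grid costs $\log n$ per parameter, which is too much for selection. Our proof instead places the covariance matrices on a complex algebraic variety of small degree. A mean value inequality on this variety bounds the maximized likelihood by an integral of likelihoods, and the integral is controlled by a supermartingale. The mean value inequality also holds at singular points, so the ways in which a mixture can degenerate need no separate treatment.

## 4 Kernel selection: consistent penalties

**Definition 4.** The mixture $F_0$ is *rough* if it has a Matérn component, and *analytic* otherwise. For rough $F_0$, let $\nu_0$ be its least smoothness. A rough $F_0$ is *critical* if some mixture $F$ of size less than $M^*$ satisfies
$$\rho_F(\omega)/\rho_{F_0}(\omega)=1+O(|\omega|^{-p/2})\quad\text{as }|\omega|\to\infty.$$

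**Theorem 2.** *Let $\lambda_n/\log\log n\to\infty$, and suppose that one of the following holds:*

1. *$F_0$ is rough and not critical, and $\lambda_n=n^{o(1)}$;*
2. *$F_0$ is critical, and $\lambda_n=o(\log n)$;*
3. *$F_0$ is analytic, and $\lambda_n=O((\log n)^s)$ for some $s<p/2$.*

*Then, almost surely, $\widehat M_n=M^*$ for all large $n$. Moreover, the fitted weights stay bounded, and every limit point of $(\widehat w_l,\widehat\theta_l)_{l\le M^*}$ defines a mixture equivalent to $F_0$.*

The choice $\lambda_n=(\log\log n)^2$ satisfies all three conditions, so the user need not know which case applies. The next result makes the conclusion explicit.

**Corollary 1.** *Under the conditions of Theorem 2, the following hold almost surely, up to relabeling.*

1. *If $F_0$ is analytic, then $M^*$ is its number of distinct ranges. The fitted ranges and weights converge to the true ones, with equal ranges merged.*
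2. *If $F_0$ is rough and $p\le3$, then $M^*$ is the number of its distinct smoothness values in $[\nu_0,\nu_0+p/4]$. For each such value $\nu$, one fitted component satisfies $\widehat\nu\to\nu$ and $\widehat w\widehat\alpha^{2\widehat\nu}\to\sum_{l:\nu_l=\nu}w_l\alpha_l^{2\nu}$.*

*In any dimension, $F_0$ can be critical only if $\nu_0+p/4=\nu_l+i$ for one of its smoothness values $\nu_l$ and an integer $i\ge0$.*

For rough processes, measurement error is not needed.

**Corollary 2.** *Let $F_0$ be rough and $\tau_0=0$. Suppose that the first $n$ sites are at least $n^{-a'}$ apart for all large $n$, and that $A>1+2a'\nu_+$. Then Theorem 2 still holds.*

## 5 Kernel selection: inconsistent penalties

**Theorem 3.**

1. *If $F_0=0$ and $\lambda_n=o(\log\log n)$, then almost surely $\widehat M_n>M^*$ infinitely often.*
2. *Let $F_0$ be critical and $\lambda_n\ge\beta\log n$, with $\beta>0$. There is $v>0$, not depending on the sites, such that $\mathbb P(\widehat M_n<M^*)\to1$ whenever the closure of the sites has volume less than $v$.*
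3. *Let $F_0$ be analytic with $M^*\ge2$, and let $\lambda_n\ge\beta(\log n)^{p/2}$, with $\beta>0$. Then $\mathbb P(\widehat M_n\le1)\to1$.*

Theorems 2 and 3 give the following comparison.

| True mixture | BIC | $\lambda_n=(\log\log n)^2$ |
|---|---|---|
| Rough, not critical | consistent | consistent |
| Critical | underfits on small domains | consistent |
| Analytic, $p\ge3$ | consistent | consistent |
| Analytic, $M^*\ge2$, $p\le2$ | underfits on every bounded domain | consistent |

## 6 Examples

### 6.1 Example 1 - Matérn 1/2 plus Matérn 3/2

Let $F_0=w_1k_{1/2,\alpha_1}+w_2k_{3/2,\alpha_2}$ with $2w_2\alpha_2^3\ge w_1\alpha_1^3$. The coefficient of $|\omega|^{-3-p}$ in $\rho_{F_0}$ is a positive multiple of $2w_2\alpha_2^3-w_1\alpha_1^3$. For any single Matérn $1/2$ kernel it is negative.

For $p\le3$ we have $M^*=1$, and BIC arrives at the single kernel recommended by Chen et al. (2023). For $p\ge5$ we have $M^*=2$, and BIC selects two components. For $p=4$ we again have $M^*=2$, but the mixture is critical and BIC misses a component on small domains.

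### 6.2 Example 2 - Two smooth time scales

Let $p=1$ and $F_0=w_1k_{\alpha_1}+w_2k_{\alpha_2}$ with $\alpha_1\ne\alpha_2$. The smaller penalty recovers all four parameters. BIC drops a component with probability tending to one. The proof shows that the expected log-likelihood gained from the smoother component is only $O(\sqrt{\log n/\log\log n})$.

## 7 Discussion and future work

With a suitable penalty, a selected additive kernel has a precise interpretation: in the limit it is a shortest description of the equivalence class of the true process. BIC does not add spurious components, but it can omit identifiable ones.

Several questions remain. First, the results are asymptotic, and logarithmic effects emerge slowly, so they do not rank penalties at a given sample size. Second, we assume a global maximizer and a compact dictionary. Greedy search, products of kernels and periodic kernels with unknown period are not covered. Third, we have not found the exact volume at which BIC fails in the critical case. Finally, selection for multi-output mixtures would require a matrix version of the argument in Appendix B.

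# Appendix

Constants $c,C>0$ may change from line to line. They do not depend on $n$, on the candidate or on its size. In Appendix A they depend only on $p,\Theta,A$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

## A Proof of Theorem 1

The proof uses two sets of known facts and one approximation lemma.

**Lemma 1.** *The function $\sqrt B$ is a metric (Sra, 2016). Applying the same randomized map to both laws does not increase $B$. If $e_i$ are the eigenvalues of $\Sigma'^{-1/2}(\Sigma-\Sigma')\Sigma'^{-1/2}$, then*
$$B(\Sigma,\Sigma')=\frac12\sum_i\log\frac{1+e_i/2}{\sqrt{1+e_i}}\ge c\sum_i\min(1,e_i^2).$$
*If both matrices have eigenvalues in $[1/2,2]$, then $B(\Sigma,\Sigma')\asymp\|\Sigma-\Sigma'\|_F^2$.*

**Lemma 2.** *Let $X$ be an irreducible algebraic variety of dimension $d\ge1$ in a finite-dimensional Hermitian space. Let $\mathcal H$ be $2d$-dimensional Hausdorff measure on $X$, and put $v_d(r)=\pi^dr^{2d}/d!$.*

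1. *Every ball of radius $r$ has $\mathcal H$-measure at most $\deg(X)\,v_d(r)$.*
2. *If $z\in X$ and $u\ge0$ is smooth and plurisubharmonic near the closed ball $\mathbb B(z,r)$, then $u(z)\le v_d(r)^{-1}\int_{\mathbb B(z,r)}u\,d\mathcal H$.*
3. *The Zariski closure of the image of a polynomial map of degree $m$ in $t$ complex variables is irreducible, of dimension at most $t$ and degree at most $m^t$.*

Parts 1 and 2 are the Lelong monotonicity formula for the currents $[X]$ and $u[X]$; see Chirka (1989) and Skoda (1982). Part 3 follows from Bézout's inequality (Bürgisser et al., 1997, Chapter 8).

Fix a large $N$ and put $L=\log N$. For the rest of this appendix, matrices have order $2N$. A subscript $n$ on a matrix, density, likelihood or distance refers to the first $n$ coordinates.

**Lemma 3.** *There is a linear space $V$ of symmetric matrices, of dimension $D\le CL^2$, with the following property. For every $M$, each $K\in\mathcal K_{2N,M}$ has an approximation $\widetilde\Sigma(K)\in V$ such that:*

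1. *$\Sigma(K)\preceq\widetilde\Sigma(K)\preceq(1+N^{-2})\Sigma(K)$.*
2. *The approximations lie in at most $M+1$ irreducible varieties in the complexification $V_{\mathbb C}$. Each has dimension $1\le d\le\min(3M+1,D)$ and degree at most $(CL)^{3M+1}$.*
3. *There are at most $L^{C(M+1)}$ positive definite matrices $S$ such that each approximation satisfies $\frac34S\preceq\widetilde\Sigma(K)\preceq\frac54S$ for one of them.*

*Proof.* Let $\varepsilon=N^{-A-5}$ and $G_\theta=(k_\theta(x_i-x_j))$.

By (1), the function $s\mapsto k_\theta(\sqrt s)$ of the squared distance is holomorphic and bounded by one on $\operatorname{Re}s>0$. On any interval $[s_0,2s_0]$, its Taylor polynomial of degree $m$ about the midpoint therefore has error at most $3^{-m}$. Also $1-k_\theta(x)\le C|x|^c$ uniformly on $\Theta$, so the function is within $\varepsilon$ of one for $s\le N^{-C}$. The other squared distances lie in $CL$ dyadic intervals. Let $V$ be spanned by $I$ and the matrices $(g(|x_i-x_j|^2))$, where $g$ is a polynomial of degree at most $CL$ on each of these pieces. Then $D\le CL^2$, and every $G_\theta$ is entrywise within $\varepsilon$ of $V$.

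Again by (1), for each kernel type, $\theta\mapsto k_\theta(x)$ is holomorphic and bounded on a fixed complex neighborhood of a rectangle containing the dictionary, uniformly in $x$. Its Chebyshev expansion of degree $CL$ has error at most $\varepsilon$. Projecting the resulting matrix polynomial orthogonally onto $V$ gives a $V$-valued polynomial $P$ with $\|P(\theta)-G_\theta\|_F\le4N\varepsilon$. Define
$$\widetilde\Sigma(K)=(\tau^2+N^{-A-3})I+\sum_lw_lP(\theta_l).$$
Part 1 follows from $\sum_lw_l\le(\log2N)^A$ and $\tau^2\ge(2N)^{-A}$. Once the number of RBF components is fixed, $\widetilde\Sigma$ is a polynomial of degree $CL$ in at most $3M+1$ variables. Lemma 2 gives part 2.

For part 3, consider the frequencies $|\omega|\le N^C$ for Matérn kernels and $|\omega|^2\le CL$ for RBF kernels. Outside this set each $\rho_\theta$ has mass at most $\varepsilon$. Inside it, $\log\rho_\theta(\omega)$ is $CL$-Lipschitz in $\theta$. Hence
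$$G_\theta\preceq1.01\,G_{\theta'}+2N\varepsilon I$$
whenever $\theta,\theta'$ have the same type and $|\theta-\theta'|\le c/L$. Move every $\theta_l$ to a net of $CL^2$ points and merge equal components. Delete weights below $\varepsilon$, and round the other weights and $\tau^2$ to powers of $1.01$. The additive errors have norm $o(N^{-A})=o(\tau^2)$, so the resulting matrix $S$ has the required property. There are at most $CL(CL^3)^M$ possibilities. ∎

*Proof of Theorem 1.* Let $\Sigma_0$ be the true covariance matrix and put $\Lambda_n(\Sigma)=\ell_n(\Sigma)-\ell_n(\Sigma_0)$. Fix $M$, one variety $X$ and one matrix $S$ from Lemma 3. Let $\mathcal C$ be the set of approximations belonging to this pair, and assume it is nonempty. Multiply the data by the inverse of the lower triangular Cholesky factor of $S$. This preserves the filtration, the likelihood ratios and the distances, so we may assume $S=I$.

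**Step 1: dividing the sample sizes.** For $N\le n\le2N$, define a Euclidean norm on $V$ by
$$|Z|_n^2=\|Z_n\|_F^2+N^{-1}\|Z\|_F^2.$$
The same formula gives a Hermitian norm on $V_{\mathbb C}$. These quadratic forms increase with $n$, and their determinant on $V$ grows by a factor of at most $(N+1)^D$. Divide $[N,2N]$ into at most $CDL$ intervals on each of which the determinant at most doubles. On such an interval $[n_1,n_2]$,
$$|Z|_{n_2}^2\le2|Z|_{n_1}^2.\tag{2}$$
Fix one interval. Balls and the measure $\mathcal H$ now refer to $|\cdot|_{n_2}$. Let $U$ be the set of points of $X$ at distance less than $1/4$ from $\mathcal C$.

**Step 2: complex covariance matrices.** For $\zeta\in V_{\mathbb C}$ within $1/4$ of $\mathcal C$, write its leading $n_2$ block as $\zeta_1+i\zeta_2$. Then $\zeta_1$ has eigenvalues in $[1/2,3/2]$ and $\|\zeta_2\|_F\le1/4$. The normal density extends to a nonvanishing holomorphic function of a complex symmetric covariance matrix with positive definite real part. Put
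$$\zeta'=\zeta_1+\zeta_2\zeta_1^{-1}\zeta_2,\qquad T=\zeta_1^{-1/2}\zeta_2\zeta_1^{-1/2}.$$
Then $\operatorname{Re}(\zeta_1+i\zeta_2)^{-1}=\zeta'^{-1}$ and $\|\zeta'-\zeta_1\|_F\le1/8$. Comparing determinants gives
$$|p_{\zeta,n_2}|=\det(I+T^2)^{1/4}\,p_{\zeta',n_2}\le2p_{\zeta',n_2}.$$
The formula for normal marginals extends to $\zeta$ by analytic continuation. Integrating out the last coordinates therefore gives $|p_{\zeta,n}|\le2p_{\zeta',n}$ for every $n\le n_2$.

**Step 3: a supermartingale.** Write $b(\Sigma)=B_{n_1}(\Sigma,\Sigma_0)$. If $\Sigma\in\mathcal C$ and $|\zeta-\Sigma|_{n_2}<1/4$, Lemma 1 gives $b(\Sigma)\le2b(\zeta')+C$. Apply part 2 of Lemma 2 to $u(\zeta)=|p_{\zeta,n}(Y)|^{1/2}$. For $n_1\le n\le n_2$ we obtain
$$\sup_{\Sigma\in\mathcal C}e^{\Lambda_n(\Sigma)/2+b(\Sigma)/4}\le CW_n,\qquad W_n=\frac1{v_d(1/4)}\int_Ue^{\Lambda_n(\zeta')/2+b(\zeta')/2}\,d\mathcal H(\zeta).$$
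Square roots of likelihood ratios are supermartingales. So is $W_n$, as in the method of mixtures (Robbins, 1970). By the definition of $B$,
$$\mathbb EW_{n_1}=\frac1{v_d(1/4)}\int_Ue^{-b(\zeta')/2}\,d\mathcal H(\zeta).$$

Choose $\zeta_*\in U$ with $b(\zeta_*')\le\inf_Ub(\zeta')+1$. On $U$ the quantity $N^{-1}\|\zeta-\zeta_*\|_F^2$ is bounded, because members of $\mathcal C$ have norm at most $5/4$. By (2) and Lemma 1,
$$|\zeta-\zeta_*|_{n_2}^2\le C+CB_{n_1}(\zeta',\zeta_*')\le C+Cb(\zeta').$$
Part 1 of Lemma 2 gives $\int_Xe^{-c|\zeta-\zeta_*|_{n_2}^2}d\mathcal H\le\deg(X)(\pi/c)^d$. Since $d\le\min(3M+1,CL^2)$,
$$\mathbb EW_{n_1}\le\deg(X)\,d!\,C^d\le L^{C(M+1)}.$$

**Step 4: union bound.** A nonnegative supermartingale satisfies $\mathbb P(\max_nW_n>t)\le\mathbb EW_{n_1}/t$. Take $t=L^{C'(M+1)}$ with $C'$ large. Sum over intervals, matrices $S$, varieties and all $M\ge0$. The total probability is at most $L^{-2}$.

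Part 1 of Lemma 3 gives $\ell_n(K)\le\ell_n(\widetilde\Sigma(K))+1$. With Lemma 1 it also gives $B_N(K)\le2b(\widetilde\Sigma(K))+2$. Hence, with probability at least $1-L^{-2}$,
$$\ell_n(K)-\ell_n(K_0)+\tfrac14B_N(K)\le C(M+1)\log L$$
for all $n\in[N,2N]$, all $M$ and all $K\in\mathcal K_{2N,M}$. Now apply the Borel–Cantelli lemma along $N=2^i$, using $\mathcal K_{n,M}\subset\mathcal K_{2N,M}$ and $B_{\lfloor n/2\rfloor}\le B_N$. ∎

## B Proof of Theorem 2

Write $\overline B(K)=B_{\lfloor n/2\rfloor}(K)$ and $\mathcal K_n=\bigcup_M\mathcal K_{n,M}$. Let $F^{\mathrm M}$ and $F^{\mathrm R}$ be the Matérn and RBF parts of a mixture $F$. We need lower bounds on $\overline B$ that are uniform over candidates. Singularity of each fixed pair of laws would not suffice.

For large $|\omega|$, a Matérn spectral density expands as $\rho_\theta(\omega)=\sum_{i\ge0}a_i(\theta)|\omega|^{-2(\nu+i)-p}$, with $a_i$ continuous and $a_0>0$. Define
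$$c_b(F)=\sum_{l,i:\ \nu_l+i=b}w_la_i(\theta_l).$$
For rough $F_0$, say that $F$ *matches to order* $\gamma$ if $c_b(F)=c_b(F_0)$ for all $b\le\nu_0+\gamma$. For $\gamma=p/4$ this is equality of the jets of Castruccio (2026a).

**Lemma 4** (Skorokhod and Yadrenko, 1973). *Suppose $\rho_0\asymp(1+|\omega|)^{-r}$ for some $r>p$, $\rho\asymp\rho_0$, and $\int(\rho/\rho_0-1)^2d\omega<\infty$. Then the two centered GP laws are equivalent on bounded sets.*

In particular, a mixture that matches to order $p/4$ is equivalent to $F_0$, and so has size at least $M^*$.

**Lemma 5.** *Let $F_0$ be rough. Let $\mathcal S$ be the set of numbers $\nu+i$, where $\nu$ is a smoothness value of $F_0$ and $i\ge0$ is an integer. If $F_0$ is not critical, there is $\gamma\in[0,p/4)$ such that no mixture of size less than $M^*$ matches to order $\gamma$. If $F_0$ is critical, then $\nu_0+p/4\in\mathcal S$.*

*Proof.* Choose $\gamma\in[0,p/4)$ so that $\mathcal S$ does not meet $(\nu_0+\gamma,\nu_0+p/4)$. Suppose that some $F$ of size less than $M^*$ matches to order $\gamma$. Such an $F$ exists whenever $F_0$ is critical. Delete its RBF components and those with $\nu_l>\nu_0+\gamma$.

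If $b$ is the least smoothness of $F$ in a residue class modulo one, then $c_b(F)>0$, so $b\in\mathcal S$. Thus $c_b(F)=0$ for all $b\notin\mathcal S$. It follows that $c_b(F)=c_b(F_0)$ for all $b<\nu_0+p/4$, so $F_0$ is critical. If $\nu_0+p/4\notin\mathcal S$, then $F$ would match to order $p/4$, contradicting Lemma 4. ∎

For signed measures $\mu_1,\dots,\mu_T$ on $Q$, let $\Gamma(F)$ be the covariance matrix of the integrals $\int f\,d\mu_i$ when $f$ has kernel $F$.

**Lemma 6.** *There is $\eta>0$ such that the following holds for large $n$. Suppose that $T$ and the total variations of the $\mu_i$ are at most $n^{\eta/10}$, and that $\|\Gamma(F_0)\|\le C$. Then every $K=(F,\tau^2)\in\mathcal K_n$ satisfies*
$$\overline B(K)+1\ge c\,\frac{\|\Gamma(F)-\Gamma(F_0)\|_F^2}{(1+\|\Gamma(F)\|)^2}.$$
*The bound persists if the two matrices are changed by $o(1)$ in Frobenius norm.*

*Proof.* Put $h=\lfloor n/2\rfloor^{-a}$ and divide $Q$ into equal cubes with side of order $\sqrt h$. By (D), each contains at least $ch^{-p/2}$ of the first $\lfloor n/2\rfloor$ sites. Let $\overline Y(x)$ be the average of these observations in the cube containing $x$. Under $K_0$ and under every $K\in\mathcal K_n$,
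$$\sup_{x\in Q}\mathbb E|\overline Y(x)-f(x)|^2\le C(\log n)^A(h^c+h^{p/2})\le n^{-2\eta}$$
for a suitable $\eta>0$.

Add independent standard normal variables to the statistics $\int\overline Y\,d\mu_i$. The resulting covariance matrices $H$ and $H_0$ are within $o(1)$ of $I+\Gamma(F)$ and $I+\Gamma(F_0)$ in Frobenius norm. Put $E=H_0^{-1/2}(H-H_0)H_0^{-1/2}$. Lemma 1 gives $\overline B(K)\ge c\|E\|_F^2/\max(1,\|E\|^2)$. The claim follows because $I\preceq H_0\preceq CI$. ∎

We first apply Lemma 6 to wavelet-type coefficients. Pillai (2026) and Castruccio (2026a) use localized Fourier coefficients in a similar role for fixed pairs of kernels.

Fix an integer $m\ge\nu_++p+1$ and a nonzero real $\psi\in C_c^\infty(\mathbb R^p)$. Let $\varphi=\Delta^m\psi$. Its Fourier transform $\widehat\varphi(\xi)=\int e^{i\xi\cdot x}\varphi(x)dx$ decreases rapidly and satisfies $|\widehat\varphi(\xi)|\le C|\xi|^{2m}$. When $F_0$ is analytic, set $\nu_0=\nu_+$. Define
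$$r_j(F)=4^{j\nu_0}\int|\widehat\varphi(2^{-j}\omega)|^2\rho_{F^{\mathrm M}}(\omega)\,d\omega,\qquad \Phi(b)=\int|\widehat\varphi(\xi)|^2|\xi|^{-2b-p}d\xi.$$
The function $\Phi$ is positive and continuous on $[0,\nu_++p]$. Substitute $\omega=2^j\xi$ and apply Taylor's formula to $(1+t)^{-\nu-p/2}$ on $t\ge0$. Uniformly over mixtures and $j\ge0$, with sums over Matérn components, this gives
$$r_j(F)\asymp\sum_lw_l4^{-j(\nu_l-\nu_0)},\tag{3}$$
$$r_j(F)=\sum_l\sum_{i<p}w_la_i(\theta_l)\Phi(\nu_l+i)\,4^{-j(\nu_l+i-\nu_0)}+O\big(4^{-jp}r_j(F)\big).\tag{4}$$
Put $J=\lfloor\delta\log_2n\rfloor$, where $0<\delta(p+\nu_+)<\eta/10$.

**Lemma 7.** *For large $n$ and every $K=(F,\tau^2)\in\mathcal K_n$,*
$$\overline B(K)+1\ge c\min\Big\{2^{Jp/2},\ \sum_{J/2\le j\le J}2^{jp}\big(r_j(F)-r_j(F_0)\big)^2\Big\}.$$

*Proof.* Use the measures $2^{j(\nu_0+p)}\varphi(2^jx-k)\,dx$, for $J/2\le j\le J$ and those $k\in\mathbb Z^p$ for which the support lies in $Q$. There are $\asymp2^{jp}$ of them at level $j$, and they satisfy the size conditions of Lemma 6. The RBF part may be dropped, since
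$$\operatorname{tr}\Gamma(F^{\mathrm R})\le C(\log n)^A\sum_{j\ge J/2}2^{j(p+2\nu_+-4m)}=o(1).$$
The diagonal entries of $\Gamma(F^{\mathrm M})$ at level $j$ equal $r_j(F)$.

For real numbers $u_{jk}$, put $U_j(\xi)=\sum_ku_{jk}e^{ik\cdot\xi}$. We have $\sum_j|\widehat\varphi(2^{-j}\omega)|\le C$, and a Matérn density satisfies $\rho_\theta\le C|\omega|^{-2\nu-p}$. The Cauchy–Schwarz inequality gives
$$\int\Big|\sum_j\widehat\varphi(2^{-j}\omega)U_j(2^{-j}\omega)\Big|^2\rho_\theta\,d\omega\le C\sum_j4^{-j\nu}\int\frac{|\widehat\varphi(\xi)|}{|\xi|^{2\nu+p}}|U_j(\xi)|^2d\xi\le C\sum_{j,k}4^{-j\nu}u_{jk}^2.$$
The last step uses Parseval's identity on each period cell, the weight being bounded and rapidly decreasing. By (3), $\Gamma(F^{\mathrm M})$ is therefore at most $C$ times its diagonal in the positive semidefinite order.

Also by (3), $r_j(F_0)\le C_1$ for all $j$. If $r_j(F)\ge2C_1+1$ at some level, Lemma 6 applied to that level alone gives the bound $c2^{jp}$. Otherwise $\|\Gamma(F^{\mathrm M})\|\le C$. Then we apply Lemma 6 to all levels and keep only the diagonal entries. ∎

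The next lemma handles smoothness values that vary with $n$ and may collide.

**Lemma 8.** *Let $F_0$ be rough of size $M_0$, and let $0\le\gamma\le p/4$. Let $F_n=\sum_{l\le M}w_{l,n}k_{\theta_{l,n}}$ be Matérn mixtures with $\theta_{l,n}\to\theta_l$. Put $T=p(M+M_0)$. Suppose that $j_n\to\infty$ and*
$$\max_{0\le t<T}|r_{j_n+t}(F_n)-r_{j_n+t}(F_0)|=o(4^{-j_n\gamma}).\tag{5}$$
*Then, for the indices $l$ with $\nu_l\le\nu_0+\gamma$, the numbers $\widetilde w_{l,n}=w_{l,n}4^{-j_n(\nu_{l,n}-\nu_l)}$ are bounded. For each of their joint limit points, the sum $\sum\widetilde w_lk_{\theta_l}$ over these indices matches to order $\gamma$.*

*Proof.* By (5), the values $r_{j_n+t}(F_n)$ are bounded. So the remainders in (4) are $o(4^{-j_n\gamma})$. Without the remainders, the difference in (5) has the form $\sum_qd_{q,n}y_{q,n}^t$, with at most $T$ terms. The nodes $y_{q,n}$ are the numbers $4^{-(\nu+i)}$ from the two mixtures, and they converge.

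Fix $b\le\nu_0+\gamma$. Take a smooth function equal to one near $4^{-b}$ and to zero near all other limits of the nodes. Its interpolation polynomial at the nodes has degree less than $T$. The coefficients of this polynomial are bounded, because divided differences are bounded by derivatives. Combining the $T$ relations in (5) with these coefficients shows that the sum of the $d_{q,n}$ whose nodes tend to $4^{-b}$ is $o(4^{-j_n\gamma})$. Multiplying by $4^{j_n(b-\nu_0)}$ gives
$$\sum_{l,\ i<p:\ \nu_l+i=b}\widetilde w_{l,n}\,a_i(\theta_{l,n})\,\Phi(\nu_{l,n}+i)=c_b(F_0)\Phi(b)+o(1).\tag{6}$$

Let $b$ run through the values $\nu_l\le\nu_0+\gamma$ in increasing order. The terms with $i\ge1$ involve weights already known to be bounded. The terms with $i=0$ are nonnegative, with coefficients bounded away from zero. Hence all these weights are bounded.

Now pass to a limit in (6) and cancel $\Phi(b)$. Since $c_b(F_0)=0$ for $b<\nu_0$, the least $\nu_l$ with $\widetilde w_l>0$ is at least $\nu_0$. The restriction $i<p$ then removes no term, and the limiting equations say that the mixture matches to order $\gamma$. ∎

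*Proof of Theorem 2.*

**Step 1: no overfitting.** Let $F^*$ be an equivalent mixture of size $M^*$, and put $K^*=(F^*,\tau_0^2)$. The laws of $(Y_i)_{i\ge1}$ under $K^*$ and $K_0$ are equivalent, so $\ell_n(K^*)-\ell_n(K_0)$ has a finite limit almost surely. Also $K^*\in\mathcal K_{n,M^*}$ for large $n$. Comparing $\widehat K_n$ with $K^*$ and using Theorem 1 gives, almost surely,
$$\tfrac14\overline B(\widehat K_n)+\lambda_n(\widehat M_n-M^*)\le C_0(\widehat M_n+1)\log\log n+O(1).\tag{7}$$
For $M>M^*$ we have $M+1\le(M^*+2)(M-M^*)$. Hence $\widehat M_n\le M^*$ for large $n$, and $\overline B(\widehat K_n)=O(\lambda_n)=n^{o(1)}$.

Fix an outcome for which this holds, and let $F_n$ be the mixture in $\widehat K_n$. Lemma 7 gives
$$\sum_{J/2\le j\le J}2^{jp}\big(r_j(F_n)-r_j(F_0)\big)^2\le C\big(\overline B(\widehat K_n)+1\big).\tag{8}$$
By compactness it suffices to argue along subsequences on which the size and the component types are constant and each $\widehat\theta_l$ has a limit $\theta_l$.

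**Step 2: the order of a rough mixture.** Suppose first that $F_0$ is not critical. By (8), condition (5) holds for $F_n^{\mathrm M}$ with $j_n=J-T$ and every $\gamma<p/4$. Lemmas 5 and 8 give $\widehat M_n\ge M^*$.

Next suppose that the sum in (8) is $o(J)$, as it is in the critical case. Choose $J'\to\infty$ with $J'=o(J)$ such that the sum is $o(J')$. Given $u\in[1/2,1]$, take $J'$ consecutive levels in $[J/2,J]$ near $uJ$ and divide them into blocks of length $T$. One block contributes $o(1)$ to the sum. Thus
$$\text{(5) holds with }\gamma=p/4\text{ and some }j_n=(u+o(1))J.\tag{9}$$
Lemmas 4 and 8 again give $\widehat M_n\ge M^*$.

**Step 3: the components of a rough mixture.** Now $\widehat M_n=M^*$, so (7) gives $\overline B(\widehat K_n)=O(\log\log n)$. Hence (9) holds in both cases.

Every limit in Lemma 8 must have $M^*$ positive weights. So all fitted components are Matérn with $\nu_l\le\nu_0+p/4$. Moreover, for each $u$, the weights $\widetilde w_{l,n}$ stay bounded away from zero and infinity. Comparing $u=1/2$ with $u=1$ shows that $J(\widehat\nu_l-\nu_l)$ is bounded. Therefore $\widehat w_l$ also stays bounded away from zero and infinity.

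Pass to a subsequence with $J(\widehat\nu_l-\nu_l)\to z_l$ and $\widehat w_l\to w_l$. By Lemma 8, the mixture $\sum_lw_l4^{-uz_l}k_{\theta_l}$ matches to order $p/4$ for every $u\in[1/2,1]$. The matching equations are analytic in $u$, so they also hold at $u=0$. By Lemma 4, $\sum_lw_lk_{\theta_l}$ is equivalent to $F_0$.

**Step 4: analytic mixtures.** If $F_0=0$, Step 1 suffices. Otherwise let $M_0\ge M^*$ be its number of distinct ranges. Here $r_j(F_0)=0$, and (3) gives $r_J(F_n)\ge cF_n^{\mathrm M}(0)$. So (8) implies $F_n^{\mathrm M}(0)\le n^{-c}$.

We extrapolate from $Q$ to a growing cube. Translate so that $Q$ is centered at the origin. Choose $s/p<\gamma<1/2$ and $2\gamma<\gamma'<1$, and put
$$R=(\log n)^\gamma,\qquad N=\lceil(\log n)^{\gamma'}\rceil.$$
For $z\in\mathbb Z^p\cap[-R,R]^p$, let $\mu_z$ evaluate at $z$ the tensor Lagrange interpolant on $N$ equally spaced nodes per axis of $Q$. Its total variation is at most $(N(CRN)^N)^p=n^{o(1)}$. Thus $\|\Gamma(F_n^{\mathrm M})\|_F=o(1)$.

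The interpolation remainder formula, applied in each coordinate, gives
$$\Big|e^{i\omega\cdot z}-\int e^{i\omega\cdot x}d\mu_z(x)\Big|\le\Big(1+\frac{(2R|\omega|)^N}{N!}\Big)^p-1.$$
By the bounds on normal moments, the right side has $L^2(\rho_\alpha)$ norm at most $(CR/\sqrt N)^N\le e^{-N}$, uniformly over the dictionary. This is smaller than every power of $1/\log n$. Therefore $\Gamma(F_n)$ and $\Gamma(F_0)$ are within $o(1)$, in Frobenius norm, of the matrices $(F_n^{\mathrm R}(z-z'))$ and $(F_0(z-z'))$.

Summing rows bounds the operator norms of these matrices by $CF_n^{\mathrm R}(0)$ and $C$. Each fixed lag occurs at least $cR^p$ times. With $e_1$ the first unit vector, Lemma 6 gives
$$\max_{t=0,\dots,2M_0-1}\frac{|F_n^{\mathrm R}(te_1)-F_0(te_1)|^2}{(1+F_n^{\mathrm R}(0))^2}\le\frac{C(\overline B(\widehat K_n)+1)}{R^p}\to0.$$
The case $t=0$ bounds the weights. For any limit $F$ of $F_n^{\mathrm R}$, the difference $F-F_0$ is a real exponential sum in $|x|^2$ with at most $2M_0$ terms and at least $2M_0$ zeros. By Rolle's theorem it vanishes identically. Hence $\widehat M_n=M^*=M_0$, all fitted components are RBF, and they converge to those of $F_0$. ∎

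## C Proof of Corollaries 1 and 2

*Proof of Corollary 1.* Part 1 is Step 4 above, and the last assertion is in Lemma 5.

For rough $F_0$, Step 3 and Lemma 4 show that $M^*$ is the least size of a mixture matching to order $p/4$, and that every limit point of the fit is such a mixture. In particular $M^*$ does not depend on $\Omega$. A matching mixture has no smoothness below $\nu_0$. When $p\le3$ and $b\le\nu_0+p/4<\nu_0+1$, its coefficient $c_b$ therefore equals $\sum_{\nu_l=b}w_l\alpha_l^{2b}$ times a positive constant depending only on $b$ and $p$. One component is then necessary and sufficient for each true smoothness value in this range, which gives part 2. ∎

*Proof of Corollary 2.* The assumption $\tau_0>0$ was used only to make the true covariance matrices nonsingular and to place $K^*$ in $\mathcal K_{n,M^*}$.

For $t\ge n^{2a'}\log(2n)$, diagonal dominance gives $(e^{-t|x_i-x_j|^2})_{i,j\le n}\succeq I/2$. By (1), the covariance matrix of any fixed rough mixture then has least eigenvalue at least
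$$c(n^{2a'}\log n)^{-\nu_+}\ge n^{1-A}$$
for large $n$. This applies to $F_0$ and to a matching mixture $F^*$ of size $M^*$. Hence $\ell_n(F^*,n^{-A})\ge\ell_n(F^*,0)-1/2$, and $(F^*,n^{-A})$ can replace $K^*$ in (7). ∎

## D Proof of Theorem 3

The following is a finite-sample form of the bound behind the integral test of Skorokhod and Yadrenko (1973). Write $\rho_0=\rho_{F_0}$, $\Sigma_0=\Sigma_n(K_0)$ and $e_\omega=(e^{i\omega\cdot x_i})_{i\le n}$.

**Lemma 9.** *Let $K'=(F',\tau_0^2)$ with $\rho_{F'}\asymp\rho_0$, and put $g=\rho_{F'}/\rho_0-1$. The mean and the variance of $\ell_n(K_0)-\ell_n(K')$ are at most $CI_n$, where $C$ depends only on $F_0,F'$ and*
$$I_n=\int g(\omega)^2\rho_0(\omega)\,e_\omega^*\Sigma_0^{-1}e_\omega\,d\omega.$$
*Moreover, for every integrable function $h$,*
$$e_\omega^*\Sigma_0^{-1}e_\omega\le\int\frac{|h|^2}{\rho_0}+\tau_0^{-2}\Big|e_\omega-\int h(\xi)e_\xi\,d\xi\Big|^2.\tag{10}$$

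*Proof.* Put $u_\omega=\rho_0(\omega)^{1/2}\Sigma_0^{-1/2}e_\omega$, so that $\int u_\omega u_\omega^*d\omega\preceq I$. The matrix $E=\Sigma_0^{-1/2}(\Sigma_n(K')-\Sigma_0)\Sigma_0^{-1/2}$ equals $\int gu_\omega u_\omega^*d\omega$. Hence
$$\|E\|_F^2=\iint g(\omega)g(\xi)|u_\omega^*u_\xi|^2\le\iint g(\omega)^2|u_\omega^*u_\xi|^2\le I_n.$$
The eigenvalues of $I+E$ are bounded away from zero and infinity, so the mean and the variance are at most $C\|E\|_F^2$.

Since $\Sigma_0=\int\rho_0e_\xi e_\xi^*d\xi+\tau_0^2I$, the Cauchy–Schwarz inequality bounds $|y^*e_\omega|^2$ by $y^*\Sigma_0y$ times the right side of (10). Maximizing over $y$ proves (10). ∎

*Proof of Theorem 3.*

**Part 1.** For large $n$, the best model of size zero has $\widehat\tau^2=|Y|^2/n$, which tends to $\tau_0^2$. Fix $\theta\in\Theta$ with correlation matrix $G$. The candidate with covariance $\widehat\tau^2(I+G/n)$ lies in $\mathcal K_{n,1}$ for large $n$. Since $\operatorname{tr}(G/n)=1$, it improves the log-likelihood by at least
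$$\frac{Y^\top GY}{4n\widehat\tau^2}-\frac12\ge\frac{\big(\sum_{i\le n}k_\theta(x_i)Y_i\big)^2}{4n\widehat\tau^2}-\frac12.$$
The inequality is Cauchy–Schwarz for the kernel $k_\theta$. The numbers $k_\theta(x_i)$ lie in $[c,1]$. By the law of the iterated logarithm, the improvement exceeds $c\log\log n$ infinitely often.

**Reduction for parts 2 and 3.** Let $K'$ be a fixed candidate of size $M'$ as in Lemma 9. In both parts $\lambda_n/\log\log n\to\infty$. By Theorem 1, outside an event of probability $o(1)$, the inequality $\widehat M_n>M'$ forces $\ell_n(K_0)-\ell_n(K')\ge\lambda_n/2$. By Chebyshev's inequality it suffices to show that $CI_n\le\lambda_n/4$ for large $n$, with $C$ from Lemma 9.

**Part 2.** Take $F'$ from Definition 4, so that $g^2\le C(1+|\omega|)^{-p}$. Let $\chi\in C_c^\infty$ be real and equal to one on the closure of the sites, with $\int\chi^2<v$. Write $\chi(x)=\int\check\chi(\xi)e^{i\xi\cdot x}d\xi$.

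With $h=\check\chi(\cdot-\omega)$, the second term of (10) vanishes. Thus
$$\rho_0(\omega)\,e_\omega^*\Sigma_0^{-1}e_\omega\le\int|\check\chi(\xi)|^2\frac{\rho_0(\omega)}{\rho_0(\omega+\xi)}\,d\xi.$$
The ratio is at most $C(1+|\xi|)^{2\nu_0+p}$ and tends to one as $|\omega|\to\infty$. So the right side is bounded and tends to $(2\pi)^{-p}\int\chi^2$.

Use this bound for $|\omega|\le n^{1/(2\nu_0)}$. For larger frequencies take $h=0$; they contribute at most $Cn\int_{|\omega|>n^{1/(2\nu_0)}}\rho_0=O(1)$. Hence $I_n\le(Cv+o(1))\log n$, with $C$ independent of the sites. A small $v$ proves the claim.

**Part 3.** Merge equal ranges, and let $F'$ be the component of $F_0$ with the largest $\alpha$. Then $\rho_{F'}\asymp\rho_0$ and $|g(\omega)|\le Ce^{-\delta|\omega|^2}$ for some $\delta>0$. There is also $C_2$ such that
$$\rho_0(\omega)/\rho_0(\omega+\xi)\le Ce^{\delta|\omega|^2+C_2|\xi|^2}.$$

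Let $\phi$ be the probability density on $\mathbb R$ proportional to $e^{-C_2t^2}$, and let $H_k$ be its orthonormal polynomials. Put $N=\lceil4\log n/\log\log n\rceil$ and $P=\sum_{k\le N}H_k(0)H_k$. Then $\int qP\phi=q(0)$ for every polynomial $q$ of degree at most $N$, and
$$\int P^2\phi=\sum_{2i\le N}\binom{2i}i4^{-i}\le C\sqrt N.$$
Taylor's formula and the Cauchy–Schwarz inequality give, uniformly for bounded $x$,
$$\Big|\int e^{itx}P(t)\phi(t)\,dt-1\Big|\le\frac{|x|^{N+1}}{(N+1)!}\int|t|^{N+1}|P|\phi\le C^NN^{-N/2}=n^{-2+o(1)}.$$
Take $h(\xi)=\prod_{i=1}^p(P\phi)(\xi_i-\omega_i)$ in (10). The second term is $o(1)$ uniformly in $\omega$. The first term, multiplied by $\rho_0(\omega)$, is at most $Ce^{\delta|\omega|^2}N^{p/2}$. Therefore
$$I_n\le C\Big(\frac{\log n}{\log\log n}\Big)^{p/2}=o(\lambda_n).$$
The reduction applies with $M'=1$. ∎
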